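# Accelerating LMO-based Federated Learning in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers built on a linear minimization oracle (LMO), such as Muon, can be run in any norm. Their federated version, FedMuon, finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ communication rounds when gradients are exact. We study for which norms fewer rounds suffice. We first construct a norm of polynomial dimension in which every deterministic algorithm needs $\Omega(\epsilon^{-2})$ rounds, even on convex quadratics. We then attach a martingale constant $\Gamma$ to every norm and propose AccFedMuon. Under Hessian similarity $\delta$, it needs $O(\sqrt{\Gamma\delta}\,\epsilon^{-5/3})$ rounds with Lipschitz third derivatives and $O(\sqrt{\Gamma\delta}\,\epsilon^{-7/4})$ rounds with Lipschitz Hessians. Our lower bounds match these rates up to logarithms, including the dependence on $\Gamma$, until they reach the unaccelerated rate. For the spectral norm, $\Gamma$ is polylogarithmic in the dimension, and the local steps can be implemented with Newton–Schulz iterations.

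## 1 Introduction

Communication is the main cost of federated learning. In Euclidean geometry, two ways of reducing it are well understood. Bias-corrected local steps replace the smoothness constant $L$ by the dissimilarity $\delta$ of the clients' Hessians (Karimireddy et al., 2020; Jiang et al., 2024). Momentum lowers the nonconvex complexity from $\epsilon^{-2}$ to $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$ when the second or third derivative is Lipschitz (Carmon et al., 2017).

Muon (Jordan et al., 2024) and related optimizers (Pethick et al., 2025) work in non-Euclidean norms. Takezawa et al. (2025) brought them to federated learning with FedMuon and proved its convergence in an arbitrary norm. Even without gradient noise, their guarantee requires $O(L\Delta/\epsilon^2)$ rounds, where $\Delta$ is the initial gap. Steepest descent has the same guarantee with no momentum and no local steps.

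This leaves a basic question: how much communication can momentum and local steps save in a given norm? Euclidean proofs of acceleration use an inner product throughout, and passing to the Frobenius norm costs a power of the dimension.

We answer the question through one geometric constant $\Gamma$. Our contributions are the following.

- **An obstruction.** In some norms, the round bound of FedMuon is optimal even for convex quadratics (Theorem 1).
- **A method for every norm.** AccFedMuon needs about $\Delta\sqrt{\Gamma\delta\gamma}/\epsilon^2$ rounds, where $\gamma=H^{1/p}\epsilon^{1-1/p}$ and the $p$-th derivative is $H$-Lipschitz, $p\in\{2,3\}$ (Theorem 2).
- **A matching lower bound.** The worst case over norms with constant at most $\Gamma$ is $\tilde\Theta\big(\Delta\epsilon^{-2}\min\{\delta,\sqrt{\Gamma\delta\gamma}\}\big)$ rounds for small $\epsilon$ (Theorem 3).
- **An explicit method for Muon's norm.** With an inexact LMO, it attains the optimal number of rounds up to one logarithm of the dimension (Theorem 4).

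**Notation:** The parameter space $\mathcal X$ is finite-dimensional, with norm $\|\cdot\|$, dual norm $\|\cdot\|_\star$ and unit ball $\mathcal B$. The norm of a multilinear form is its supremum over arguments in $\mathcal B$. In particular, $\|A\|=\sup_{U,V\in\mathcal B}\langle AU,V\rangle$ for a Hessian $A$. The symbols $O$ and $\Omega$ hide absolute constants, except in the informal statements above.

## 2 Preliminary

This section fixes the model. Related work is discussed in Appendix A.

**Federated Learning:** We minimize $f=\frac1n\sum_{i=1}^n f_i$ from the initial point $0$, with $f(0)-\inf f\le\Delta$. A point $X$ is $\epsilon$-stationary if $\|\nabla f(X)\|_\star\le\epsilon$. To isolate the cost of communication, we consider exact oracles, full participation and deterministic algorithms.

In one round, each client makes up to $K$ adaptive queries for the value and gradient of its own function, and all information is then shared. Client 1 may also do unlimited computation with $f_1$. This model includes FedMuon with exact gradients, and our lower bounds hold for all of it. Our method takes $K=1$ and sends $O(1)$ vectors per client per round.

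**Optimizers with an LMO:** The oracle returns $\mathrm{lmo}(M)\in\arg\min_{Z\in\mathcal B}\langle M,Z\rangle$, so that $\langle M,\mathrm{lmo}(M)\rangle=-\|M\|_\star$. An LMO-based optimizer moves along the LMO of a momentum $M$. Muon is the case of the spectral norm on $\mathbb R^{d_1\times d_2}$, whose dual is the trace norm.

## 3 FedMuon cannot Always be Accelerated

Call $f_i$ $L$-smooth if $\|\nabla^2f_i\|\le L$ everywhere. In the Euclidean norm, an $\epsilon$-stationary point of a smooth convex function can be found with $O(\sqrt{L\Delta}/\epsilon)$ gradients (Kim and Fessler, 2021). In a general norm, this speedup can disappear entirely, even for quadratics. The proof is in Appendix B.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $K\ge1$ and $\epsilon^2\le cL\Delta$. There is a norm, on a space of dimension $\mathrm{poly}(n,K,L\Delta/\epsilon^2)$, in which every algorithm using at most $cL\Delta/\epsilon^2$ rounds fails to output an $\epsilon$-stationary point for some $L$-smooth convex quadratics $f_1,\dots,f_n$ with $f(0)-\inf f\le\Delta$.*

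The norm is fixed in advance and known to the algorithm. All derivatives of order three and higher vanish, so no higher-order smoothness assumption helps. An accelerated guarantee must therefore depend on the norm, and a logarithm of the dimension cannot account for that dependence.

## 4 AccFedMuon

We first define the relevant property of the norm. For a sequence $Z_0,Z_1,\dots$ with increments $D_t=Z_t-Z_{t-1}$, let $[Z]_t=\sum_{s\le t}D_s\otimes D_s$ be its quadratic variation. We measure symmetric tensors in the norm $\|\cdot\|_\pi$ dual to the norm of Hessians:
$$\|[Z]_t\|_\pi=\sup\Big\{\sum_{s\le t}\langle AD_s,D_s\rangle:\ A\text{ symmetric},\ \|A\|\le1\Big\}.$$

**Definition 1.** The *variation constant* of the norm is
$$\Gamma=\sup\ \mathbb E\,\|[Z]_T\|_\pi ,$$
where the supremum is over all $T$ and all finitely valued martingales $Z_0,\dots,Z_T$ in $\mathcal B$ with deterministic $Z_0$.

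The same $A$ must be used for all increments. Hence $\|[Z]_T\|_\pi\le\sum_t\|D_t\|^2$, and the left side can be much smaller.

**Example 1.** A Euclidean norm has $\Gamma=1$, by orthogonality of martingale increments. John's theorem then gives $1\le\Gamma\le\dim\mathcal X$ for every norm. The spectral norm has $\Gamma=O(\log^2(d_1+d_2))$ (Remark 3).

The method chooses its directions by an online rule that has both small regret and small quadratic variation.

**Definition 2.** A *rule* with parameters $\lambda,\nu>0$ starts from $Z_0=0$. At step $t$, it receives a continuous map $g_t:\mathcal B\to\mathcal X$ and selects $Z_t\in\mathcal B$. Put $M_t=\sum_{s\le t}g_s(Z_s)$. For $\kappa\ge1$, the rule is *$\kappa$-stable* if, for all $\lambda,\nu$ and $t$,
$$\sum_{s\le t}\langle g_s(Z_s),Z_s\rangle+\|M_t\|_\star+\lambda\|[Z]_t\|_\pi\le\kappa\lambda+t\nu. \tag{1}$$

Lemma 3 shows that every norm has a $(4\Gamma+5)$-stable rule of the form $Z_t=\mathrm{lmo}(M_t-\lambda U_t)$. This is an LMO step on a corrected momentum.

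Algorithm 1 runs such a rule on bias-corrected local gradients. The correction $C_t$ plays the role of the control variates in SCAFFOLD and FedMuon. The numbers $s_\pm=\frac12\pm\frac1{2\sqrt3}$ are the two Gauss–Legendre nodes on $[0,1]$.

> **Algorithm 1: Sweep$(X,r,\theta,\zeta)$**
>
> 1. Set $T=\lceil2\sqrt{\kappa\delta r/\zeta}\rceil$, $\eta=r/T$ and $X_0=X$. Start a $\kappa$-stable rule with $\lambda=\delta\eta/4$ and $\nu=\zeta/4$.
> 2. For $t=1,\dots,T$:
>    - *(server)* At $Y_t=X_{t-1}+\frac\eta2Z_{t-1}$, collect $C_t=\nabla f(Y_t)-\nabla f_1(Y_t)$.
>    - *(client 1)* Obtain $Z_t$ from the rule, with $g_t(Z)=\frac12\sum_\pm\nabla f_1(X_{t-1}+s_\pm\eta Z)+C_t$.
>    - *(server)* Collect $f$ and $\nabla f$ at $X_t=X_{t-1}+\eta Z_t$ and at $W_t^\pm=X_{t-1}+s_\pm\eta Z_t$.
> 3. If some $X_t$ or $W_t^\pm$ has value at most $f(X)-\theta r$, **succeed** and return that point. Otherwise **fail** and return $\mathcal W=\{W_t^\pm\}_{t\le T}$.

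Algorithm 2 calls Sweep at decreasing radii. With $\gamma=H^{1/p}\epsilon^{1-1/p}$, level $j\ge0$ uses
$$r_j=10^{-4}\,2^{-j}\frac\epsilon\gamma,\qquad \zeta_j=\frac{\epsilon}{16(j+1)^2},\qquad\theta_j=\frac\epsilon4+2\sum_{i<j}\zeta_i .$$
Let $J$ be the first level with $Lr_J\le\epsilon/2$.

> **Algorithm 2: AccFedMuon.** Start at $X=0$ and repeat the following *phase*.
>
> 1. Run Sweep from $X$ at level $0$. If it succeeds, move to the returned point and start a new phase. Otherwise call its output $\mathcal W_0$.
> 2. For $j=1,\dots,J$, run Sweep repeatedly at level $j$, moving $X$ after each success.
>    - If a sweep fails, call its output $\mathcal W_j$ and go to the next level.
>    - If $80j^2$ sweeps succeed first, choose $W\in\mathcal W_{j-1}$ maximizing $f(W)+\langle\nabla f(W),X-W\rangle$. Move to whichever of $W\pm\sqrt{1+2^j}\,(X-W)$ has the smaller value, and start a new phase.
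> 3. If level $J$ ends in failure, output $X$.

## 5 Convergence Analysis

### 5.1 Assumptions

All constants are positive and are measured in the norm of the LMO.

**Assumption 1.** Every $f_i$ is $L$-smooth.

**Assumption 2.** For all $X$, $\|\nabla^2f(X)-\nabla^2f_1(X)\|\le\delta$.

**Assumption 3.** For some $p\in\{2,3\}$, the $p$-th derivative of every $f_i$ is $H$-Lipschitz.

Only one client has to resemble the average, and Assumption 2 always holds with $\delta=2L$. We assume neither convexity nor bounded gradient heterogeneity. One may also replace $f_1$ by the zero function and take $\delta=L$, which gives a centralized first-order method.

### 5.2 Convergence Result

The following theorem is proved in Appendix C.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 with a $\kappa$-stable rule outputs an $\epsilon$-stationary point after*
$$R=O\left(\Big(1+\frac{\gamma\Delta}{\epsilon^2}\Big)\Big(\sqrt{\frac{\kappa\delta}{\gamma}}+\log^3\Big(2+\frac L\gamma\Big)\Big)\right) \tag{2}$$
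*rounds. Every norm has a rule with $\kappa=4\Gamma+5$. Hence, for sufficiently small $\epsilon$,*
$$R=O\Big(\frac{\Delta\sqrt{\Gamma\delta}\,H^{1/4}}{\epsilon^{7/4}}\Big)\ \ (p=2),\qquad R=O\Big(\frac{\Delta\sqrt{\Gamma\delta}\,H^{1/6}}{\epsilon^{5/3}}\Big)\ \ (p=3).$$

The next theorem, proved in Appendix B, shows that each factor is needed.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $K\ge1$, $L\ge\delta/2$ and $\epsilon^2\le c\gamma\Delta$, and let $G$ be an integer with $1\le G\le c\delta/\gamma$. There is a norm of dimension $\mathrm{poly}(n,K,\delta\Delta/\epsilon^2)$ with $\Gamma=O(G\log(nK\delta\Delta/\epsilon^2))$ in which every algorithm needs*
$$\Omega\big(\Delta\sqrt{G\delta\gamma}/\epsilon^2\big)$$
*rounds under Assumptions 1–3. For $G=1$, the norm is Euclidean.*

**Remark 1.** In any norm, $O(1+\delta\Delta/\epsilon^2)$ rounds also suffice. At $X$, let client 1 minimize
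$$f_1(X+U)+\langle\nabla(f-f_1)(X),U\rangle+\tfrac\epsilon2\|U\|\qquad\text{over }\|U\|\le\epsilon/(2\delta).$$
If the minimizer is interior, then $X+U$ is $\epsilon$-stationary. Otherwise $f(X+U)\le f(X)-\epsilon^2/(8\delta)$.

**Discussion:** Suppose $\gamma\le c\delta$ and $\epsilon^2\le c\gamma\Delta$. Theorems 2 and 3 and Remark 1 show that the worst-case number of rounds, over norms with variation constant at most $\Gamma$, is
$$\tilde\Theta\Big(\frac{\Delta}{\epsilon^2}\min\big\{\delta,\sqrt{\Gamma\delta\gamma}\big\}\Big).$$
Compared with the bound $L\Delta/\epsilon^2$ of FedMuon, local computation replaces $L$ by $\delta$. Momentum then replaces $\delta$ by its geometric mean with $\Gamma\gamma$. The constant $L$ remains only inside the logarithm of a lower-order term. This is a worst-case statement over norms, and a particular norm may be easier than its constant suggests.

## 6 AccFedMuon with the Spectral Norm and Inexact LMO

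The general rule comes from a fixed-point theorem and need not be efficiently computable. For the spectral norm we give an explicit one. Put
$$d=d_1+d_2,\qquad\omega=(7+2\log d)^2,\qquad\tau=2\omega\lambda .$$
The rule keeps a left preconditioner $P\in\mathbb R^{d_1\times d_1}$ and a right preconditioner $Q\in\mathbb R^{d_2\times d_2}$. Both start at $(\tau/d)I$.

The inexact oracle $\mathrm{NS}(M)$ starts from $V=-M/\|M\|_F$ and repeats the Newton–Schulz iteration
$$V\leftarrow\tfrac{15}8V-\tfrac54VV^\top V+\tfrac38(VV^\top)^2V$$
$\lceil\log_{1.5}(1+2d\|M\|_F/\nu)\rceil$ times. We set $\mathrm{NS}(0)=0$.

> **Algorithm 3: step $t$ of the spectral rule (at client 1)**
>
> 1. Let $\Psi(Z)=g_t(Z)+P(Z-Z_{t-1})+(Z-Z_{t-1})Q$ and $\alpha=\min\{1,\nu/(8(L\eta+3\tau))\}$. Set $Z=\mathrm{NS}(\Psi(Z_{t-1}))$.
> 2. Compute $V=\mathrm{NS}(\Psi(Z))$. If $\langle\Psi(Z),Z-V\rangle>\nu/2$, set $Z\leftarrow(1-\alpha)Z+\alpha V$ and repeat this line.
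> 3. Set $Z_t=Z$ and $D_t=Z_t-Z_{t-1}$, and update
> $$P\leftarrow\big(P^2+\tfrac14PD_tD_t^\top P\big)^{1/2},\qquad Q\leftarrow\big(Q^2+\tfrac14QD_t^\top D_tQ\big)^{1/2}.$$
> 4. If $\operatorname{tr}P+\operatorname{tr}Q\ge3\tau$, reset both to $(\tau/d)I$.

Line 2 is a bias-corrected orthogonalized step with weight decay. The following result is proved in Appendix D.

**Theorem 4.** *Suppose Assumptions 1–3 hold in the spectral norm. On the maps $g_t$ of Algorithm 1, Algorithm 3 is $8\omega$-stable. Within Algorithm 2, it takes $O((1+(L+\omega\delta)/\gamma)^2)$ local steps per round. Hence, for sufficiently small $\epsilon$, AccFedMuon finds $X$ with $\|\nabla f(X)\|_{\rm trace}\le\epsilon$ in*
$$O\Big(\frac{\Delta\sqrt\delta\,H^{1/4}\log d}{\epsilon^{7/4}}\Big)\ \ (p=2),\qquad O\Big(\frac{\Delta\sqrt\delta\,H^{1/6}\log d}{\epsilon^{5/3}}\Big)\ \ (p=3)$$
*rounds.*

**Remark 2.** The theorem covers the maximum of spectral norms over several layers. Arrange the layers as diagonal blocks, and apply the theorem to $f\circ\Pi$, where $\Pi$ is the norm-one projection onto block-diagonal matrices. Blocks consisting of single entries, rows or columns give the norms of sign descent, row normalization and column normalization.

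**Discussion:** A function of the first row alone has the same constants in the spectral and Euclidean norms. Theorem 3 with $G=1$ therefore shows that these rates are optimal up to the factor $\log d$ when $d_2$ is large enough.

**Comparison with Existing Analyses:** Running a Euclidean accelerated method and converting norms costs a factor $\min\{d_1,d_2\}^{7/8}$ for $p=2$ and $\min\{d_1,d_2\}^{5/6}$ for $p=3$. The transported Muon of Zhang and Lin (2026) uses a Lipschitz Hessian to improve the noise-dominated term. Its stepsize is $O(\epsilon/L)$, so its noiseless guarantee remains of order $\epsilon^{-2}$. Xie et al. (2025) accelerate convex problems under adaptive smoothness, which is a stronger assumption than Assumption 1.

**Proof Sketch:** During one sweep, the Hessian of $f-f_1$ is nearly a fixed operator $A$. The errors caused by the stale correction $C_t$ then add up to a multiple of $\sum_t\langle AD_t,D_t\rangle$, which (1) pays for. So a sweep either decreases $f$ or produces tangent planes that would bound $f$ from below if $f$ were convex. Many successes at the next smaller radius violate one of these planes, and extrapolating along the violation gives a large decrease.

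For the spectral norm, the preconditioners keep $\sum_tD_tD_t^\top$ and $\sum_tD_t^\top D_t$ below $\omega I$ between resets. The noncommutative Grothendieck inequality turns these two bounds into a bound on $\|[Z]_t\|_\pi$.

## 7 Conclusion

Up to logarithms, the variation constant determines the worst-case round complexity of federated optimization with Lipschitz second or third derivatives. Some norms allow no acceleration, while the norms of Muon and sign descent allow the Euclidean rates. Our results assume exact oracles and full participation, and the lower bounds concern deterministic algorithms. Stochastic gradients, client sampling and an empirical evaluation are not addressed.

## A Related Work

**Federated Learning:** Euclidean round bounds linear in $\delta$ are known for drift-corrected local methods (Jiang et al., 2024; Tovmasyan et al., 2026). Our lower bounds split a chain between two groups of clients, following Arjevani and Shamir (2015).

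**Nonconvex Acceleration:** Carmon et al. (2017) obtained both Euclidean exponents, with a factor $\log(1/\epsilon)$ that the leading term of (2) does not have. The idea of exploiting a violated tangent plane is theirs. Zhou (2026) proved the matching Euclidean lower bounds, and H. Zhang et al. (2026) treat randomized algorithms. For $G=1$, Theorem 3 is a federated version of Zhou's block-chain bound, built with the link function of Carmon et al. (2020). Its new part is the dependence on the norm. Choosing steps by an online learner is due to Cutkosky et al. (2023), and Patitucci et al. (2025) also use a half-step extrapolation.

**Non-Euclidean Optimization:** Guzmán and Nemirovski (2015) ruled out acceleration for general smooth convex functions in the max and spectral norms, using non-quadratic instances. Hübler et al. (2026) and Zhang and Lin (2026) give stochastic lower bounds in the spectral norm. Loginov et al. (2026) derive convex acceleration from the small movement of an auxiliary sequence.

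Deriving online algorithms from martingale inequalities follows Srebro et al. (2011) and the Burkholder method of Foster et al. (2018). Algorithm 3 combines two-sided preconditioning (Gupta et al., 2018), movement-based stepsizes (Ene et al., 2021) and nonconvex Frank–Wolfe (Lacoste-Julien, 2016). Lemma 6 is a variant of Lemma 3.3 of Xie et al. (2025). The norm in Lemma 1 is inspired by James's tree constructions in Banach space theory.

## B Proof of Theorems 1 and 3

### B.1 Useful Lemmas

**Lemma 1.** *For integers $G,m,N\ge1$, there is a norm on $(\mathbb R^{d'})^m$, with $d'=\mathrm{poly}(G,N)$ and $\Gamma=O(G\log(2GN))$, that is Euclidean if $G=1$ and has the following property. One can choose orthonormal vectors $u_{s,j}$, for $s\le m$ and $j\le G$, one at a time in lexicographic order. Each can be made orthogonal to any $N$ points presented just before it is chosen. The coordinates $x_{s,j}=\langle u_{s,j},X\rangle$ then satisfy:*

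*(a) $\sum_s\big[x_{s,1}^2+\sum_{j<G}(x_{s,j}-x_{s,j+1})^2+x_{s,G}^2\big]\le16\|X\|^2$ for all $X$.*

*(b) If $\alpha_{s,j}\in[0,1]$ is monotone in $j$ and vanishes for all but $k$ values of $s$, then $\|\sum_{s,j}\alpha_{s,j}u_{s,j}\|\le4\sqrt k$.*

*Proof.* **The norm.** Let $B=16G^4(N+G)$, and take the complete $B$-ary tree of depth $G$. Assign to each non-root node $v$ a Euclidean unit vector $w_v\in\mathbb R^{d'}$, such that $|\langle w_v,w_{v'}\rangle|\le1/B$ for $v\neq v'$. By Hoeffding's inequality and a union bound, random sign vectors achieve this with $d'=O(B^2G\log B)$.

Let $\sigma_v$ be the sum of these vectors along the path from the root to $v$. Give $\mathbb R^{d'}$ the norm whose unit ball is the convex hull of the Euclidean ball and all $\pm\sigma_v$. Give $(\mathbb R^{d'})^m$ the $\ell_2$-sum of these norms, and call its factors *segments*. If $G=1$, then $\sigma_v=w_v$ and the norm is Euclidean.

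**The vectors.** In each segment we descend the tree along nodes $v_1,\dots,v_G$. At step $j$, let $\Pi$ project onto the span of the earlier vectors of this segment and the components of the presented points in this segment. Its rank is at most $N+G$.

The Gram matrix of the $B$ children of the current node has operator norm at most $2$. So some child $v_j$ has
$$\|\Pi w_{v_j}\|_2^2\le2(N+G)/B=1/(8G^4).$$
Let $u_{s,j}$ be the normalization of $(I-\Pi)w_{v_j}$. Then $\|u_{s,j}-w_{v_j}\|_2\le1/(2G^2)$.

**Property (a).** On one segment, the square root of the bracket is a seminorm, bounded by $2(\sum_jx_{s,j}^2)^{1/2}$. It is therefore at most $2$ on the Euclidean ball. The coordinates of $\sigma_v$ differ by at most $G/B+1/(2G)\le1/G$ from the indicator of the common prefix of the two paths. So the seminorm of $\sigma_v$ is at most $\sqrt2+2<4$. Convexity and summation over segments give (a).

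**Property (b).** Each prefix sum $\sum_{i\le j}u_{s,i}$ is within Euclidean distance $1$ of $\sigma_{v_j}$, so it has norm at most $2$. A monotone sequence in $[0,1]$ is a combination of prefix indicators with total absolute weight at most $2$. This gives (b).

**The constant $\Gamma$.** Let $q>2$ be the logarithm of the number of non-root nodes. The dual norm on a segment is $\max\{\|y\|_2,\max_v|\langle y,\sigma_v\rangle|\}$. Define
$$\Phi(Y)=\tfrac12\sum_s\big(\|Y_s\|_2^2+\|(\langle Y_s,\sigma_v\rangle)_v\|_q^2\big).$$
Then $\Phi\ge\frac12\|\cdot\|_\star^2$. Also $\Phi$ is $8q$-smooth in $\|\cdot\|_\star$, because $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\ell_q$ and $\|\cdot\|_q\le e\|\cdot\|_\infty$ here.

The conjugate of $\Phi$ is thus $1/(8q)$-strongly convex in $\|\cdot\|$ and takes values in $[0,\frac12]$ on $\mathcal B$. Applying it to a martingale in $\mathcal B$ gives $\mathbb E\sum_t\|D_t\|^2\le8q$. Hence $\Gamma\le8q$. ∎

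**Lemma 2.** *Divide the ordered coordinates of Lemma 1 into consecutive cells $0,1,2,\dots$. Let $f=\sum_j\psi_j$, where $\psi_j$ depends only on cells $j$ and $j+1$. Suppose that $\psi_j$ and $\nabla\psi_j$ vanish at the origin for $j\ge1$.*

*Set $f_1=0$, and divide the other clients into groups of sizes $n_0,n_1\ge n/4$. Give each client of group $a$ the function $(n/n_a)\sum_{j\equiv a\ (\mathrm{mod}\ 2)}\psi_j$. If $N\ge nKR+1$, then for any $R$-round algorithm the vectors can be chosen so that its output has zero coordinates in all cells beyond $R$.*

*Proof.* We choose each vector orthogonal to all queries simulated so far. Before round $t=0,\dots,R-1$, cells $0,\dots,t$ are fixed.

First simulate the group whose parity differs from that of $t$. Its terms with $j\le t-1$ involve only fixed cells. Its terms with $j\ge t+1$ contribute nothing to the answers, because their vectors will be orthogonal to these queries.

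Next fix cell $t+1$ and simulate the other group. Its terms with $j\le t$ are known, and those with $j\ge t+2$ contribute nothing. After the last round, choose all remaining vectors orthogonal to the output as well. ∎

### B.2 Main Proof

**Proof of Theorem 1.** Take $m=1$, $G=\lfloor L\Delta/(2048\epsilon^2)\rfloor$ and $N=nKG+1$. Use Nesterov's chain
$$f(X)=-8\epsilon x_1+\frac L{128}\Big[\sum_{j<G}(x_j-x_{j+1})^2+x_G^2\Big],$$
with one coordinate per cell, and distribute it as in Lemma 2. Each $f_i$ is a convex quadratic. By Lemma 1(a), its Hessian has norm at most $4\cdot16\cdot L/64=L$. The bracket is at least $x_1^2/G$, so $f(0)-\inf f\le2048\epsilon^2G/L\le\Delta$.

After at most $G-2$ rounds, the output has $x_G=0$. At such a point, the derivative of $f$ along $\sum_ju_j$ is $-8\epsilon$. Lemma 1(b) gives $\|\nabla f\|_\star\ge2\epsilon$. ∎

**Proof of Theorem 3.** Let $I,k\ge1$ be integers chosen below. Apply Lemma 1 with $m=3kI$ and $N=nKIkG+1$. Divide the norm by $\sqrt k$, which does not change $\Gamma$.

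Group the segments into $I$ consecutive *blocks* of $3k$ segments. Write the $l=3kG$ coordinates of block $i$ as $y_{i,1},\dots,y_{i,l}$. Let $a_i$ be the average of the first coordinates of its first $k$ segments, and let $b_i$ be the same average over its last $k$ segments. Put $E=\sum_i\sum_{j<l}(y_{i,j}-y_{i,j+1})^2$. In the rescaled norm, Lemma 1(a) gives
$$\sum_{i=1}^I(a_i^2+b_i^2)\le16\|X\|^2,\qquad E\le32k\|X\|^2. \tag{3}$$
By Lemma 1(b), a monotone $[0,1]$-valued profile on one block defines a vector of norm at most $7$.

Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\chi(b,a)=\phi(-b)(1-\tanh a)-\phi(b)(1+\tanh a).$$
The function $\chi$ and each of its derivatives are bounded, and both first partial derivatives are nonpositive. Both $\chi$ and $\nabla\chi$ vanish when $b=0$. If $|b|\ge1$ and $|a|\le2$, then $\partial_a\chi\le-c_0$, where $c_0=\cosh^{-2}2$. With $b_0=1$ and $C_0=c_0+2\sup\|\nabla\chi\|_2$, set
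$$F=\sum_{i=1}^I\chi(b_{i-1},a_i)+\frac{C_0l}2E .$$
We have $F(0)-\inf F=O(I)$. By (3) and Cauchy–Schwarz, every sub-sum of the terms of $F$ has Hessian of norm $O(k^2G)$, and third and fourth derivatives of norm $O(1)$.

*The gradient is large when $b_I=0$.* Let $i$ be the first index with $|b_i|<1$.

If $|a_i-b_i|\le1$, differentiate along the constant profile $1$ on block $i$. This leaves $E$ unchanged, so the derivative is at most $-c_0$.

Otherwise, summation by parts gives $b_i-a_i=\sum_j\pi_j(y_{i,j+1}-y_{i,j})$ with fixed weights $\pi_j\in[0,1]$. Differentiate along the profile that starts at $0$ and has increments $\pi_j/l$. The quadratic term contributes $C_0(b_i-a_i)$, and the other terms contribute at most $C_0-c_0$ in absolute value.

In both cases $\|\nabla F\|_\star\ge c_0/7$.

*Cells.* Make each coordinate in the middle third of a block its own cell. Merge the last third of each block with the first third of the next into one cell. The first third of block $1$ is cell $0$, and the last third of block $I$ is the final cell. Every term involves at most two consecutive cells, and only $\chi(1,a_1)$ has nonzero value or gradient at the origin. By Lemma 2, the output has $b_I=0$ after at most $IkG$ rounds.

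*Scaling.* Let $f(X)=(14\epsilon r/c_0)F(X/r)$ with $r=C_1\epsilon/\gamma$. Its gradient at the output has dual norm at least $2\epsilon$. The $(p+1)$-th derivatives of the $f_i$ are $O(\epsilon/r^p)=O(H/C_1^p)$, which is at most $H$ for a large constant $C_1$.

For a small constant $c_1$, choose
$$k=\lfloor c_1\sqrt{\delta/(G\gamma)}\rfloor,\qquad I=\lfloor c_1\gamma\Delta/\epsilon^2\rfloor .$$
Both are at least $1$ when $c$ is small. Every $f_i$ is then $\delta/2$-smooth, which gives Assumptions 1 and 2, and the gap is at most $\Delta$. Finally, $IkG=\Omega(\Delta\sqrt{G\delta\gamma}/\epsilon^2)$. Since $IkG\le\delta\Delta/\epsilon^2$, the stated bounds on the dimension and on $\Gamma$ hold. ∎

## C Proof of Theorem 2

### C.1 Useful Lemmas

**Lemma 3.** *Every norm has a $(4\Gamma+5)$-stable rule.*

*Proof.* For $Z\in2\mathcal B$ and a symmetric tensor $\Sigma$, define
$$V(Z,\Sigma)=\sup\ \mathbb E\|\Sigma+[\tilde Z]_T\|_\pi ,$$
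where the supremum is over finitely valued martingales $\tilde Z$ in $2\mathcal B$ that start at $Z$. Then $\|\Sigma\|_\pi\le V(Z,\Sigma)\le\|\Sigma\|_\pi+4\Gamma$, and $V$ is $1$-Lipschitz in $\Sigma$.

For $Z\in\mathcal B$, let $\mathcal U(Z,\Sigma)$ be the convex set of all $U$ such that
$$V\big(Z',\Sigma+(Z'-Z)^{\otimes2}\big)\le V(Z,\Sigma)+\langle U,Z'-Z\rangle\qquad\text{for all }Z'\in2\mathcal B. \tag{4}$$
We need three properties of $\mathcal U$.

- *It is nonempty.* Call the left side of (4) $v(Z')$. Concatenating martingales gives $\mathbb Ev(Z')\le v(Z)$ for every finitely valued $Z'\in2\mathcal B$ with mean $Z$. So the concave envelope of $v$ on $2\mathcal B$ equals $v$ at the interior point $Z$. Any supergradient there satisfies (4).
- *It is bounded.* Letting $Z'-Z$ range over $\mathcal B$ in (4) gives $\|U\|_\star\le4\Gamma+1$.
- *Its graph is closed.* For $Z,Z'\in\mathcal B$, (4) and the previous bound give $V(Z',\Sigma)\le V(Z,\Sigma)+(4\Gamma+3)\|Z'-Z\|$. Hence, for each fixed $Z'\in2\mathcal B$, both sides of (4) are continuous in $(Z,\Sigma,U)$.

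At step $t$, apply Kakutani's theorem on $\mathcal B\times\{\|U\|_\star\le4\Gamma+1\}$ to
$$(Z,U)\mapsto\Big(\arg\min_{Z'\in\mathcal B}\langle M_{t-1}+g_t(Z)-\lambda U,Z'\rangle\Big)\times\mathcal U\big(Z,[Z]_{t-1}+(Z-Z_{t-1})^{\otimes2}\big).$$
Let $(Z_t,U_t)$ be a fixed point. Then $\lambda\langle U_t,Z'-Z_t\rangle\le\langle M_t,Z'-Z_t\rangle$ for all $Z'\in\mathcal B$. By (4),
$$\lambda V\big(Z',[Z]_t+(Z'-Z_t)^{\otimes2}\big)\le\lambda V(Z_t,[Z]_t)+\langle M_t,Z'-Z_t\rangle .$$
Use this at each step $s<t$ with $Z'=Z_{s+1}$, and at step $t$ with $Z'=\mathrm{lmo}(M_t)$. Adding these inequalities and summing by parts gives
$$\lambda\big(\|[Z]_t\|_\pi-4\big)\le\lambda V(Z_1,[Z]_1)-\|M_t\|_\star-\sum_{s\le t}\langle g_s(Z_s),Z_s\rangle .$$
Since $V(Z_1,[Z]_1)\le4\Gamma+1$, this proves (1). ∎

**Lemma 4.** *Suppose Assumption 3 holds and $f(X)\le f(W)+\langle\nabla f(W),X-W\rangle-\mu$. Then, for $S>1$,*
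$$\min_\pm f\big(W\pm S(X-W)\big)\le f(X)-(S^2-1)\mu+\tfrac H3\big(S\|X-W\|\big)^{p+1}.$$

*Proof.* Every polynomial $\ell$ of degree at most three satisfies
$$\tfrac{S+1}{2S}\ell(S)+\tfrac{S-1}{2S}\ell(-S)=\ell(1)+(S^2-1)\big(\ell(1)-\ell(0)-\ell'(0)\big),$$
as one checks on $1,s,s^2,s^3$. Apply this to the degree-$p$ Taylor polynomial at $0$ of $s\mapsto f(W+s(X-W))$. The remainder is at most $H(|s|\|X-W\|)^{p+1}/6$. It changes the identity by at most $H\|X-W\|^{p+1}(S^{p+1}+S^2)/6$. ∎

### C.2 Main Proof

**Lemma 5.** *Suppose Assumptions 1–3 hold and $Hr^p\le\zeta/64$. Sweep$(X,r,\theta,\zeta)$ uses $O(T)$ rounds and stays within distance $r$ of $X$. If it fails, then $\|\nabla f(X)\|_\star\le\theta+\zeta+Lr$, and for every $Y$,*
$$\max_{W\in\mathcal W}\big[f(W)+\langle\nabla f(W),Y-W\rangle\big]\ge f(X)-(\theta+\zeta)\big(\|Y-X\|+4r\big). \tag{5}$$

*Proof.* The first claim follows from the algorithm. Let $h=f-f_1$ and $A=\nabla^2h(X)$. Let $\beta$ be the supremum of $\|\nabla^2h-A\|$ over the ball of radius $r$ around $X$.

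**Step 1: $\beta\eta\le\zeta/8$.** For $p=2$, we have $\beta\eta\le2Hr^2\le\zeta/32$.

For $p=3$, subtract the first-order expansions of $\nabla^2h(Y\pm sU)$, where $U\in\mathcal B$. This gives $\|\nabla^3h(Y)\|\le\delta/s+Hs$ for every $s>0$, so $\|\nabla^3h\|\le2\sqrt{\delta H}$. Since $T\ge2\sqrt{\delta r/\zeta}$,
$$\beta\eta\le2\sqrt{\delta H}\,r^2/T\le\sqrt{Hr^3\zeta}\le\zeta/8 .$$

**Step 2: a descent inequality.** Average over $s$, either uniformly on $[0,1]$ or over the two nodes $s_\pm$. Both averages have mean $\frac12$, so
$$\Big\|\operatorname*{avg}_s\nabla h(X_{t-1}+s\eta Z_t)-C_t-\tfrac\eta2AD_t\Big\|_\star\le\beta\eta. \tag{6}$$
The two-node rule is exact for cubics. By Taylor's theorem,
$$f_1(X_t)-f_1(X_{t-1})\le\tfrac\eta2\sum_\pm\langle\nabla f_1(W_t^\pm),Z_t\rangle+H\eta^{p+1}.$$
Adding the increment of $h$ and using (6),
$$f(X_t)-f(X_{t-1})\le\eta\langle g_t(Z_t),Z_t\rangle+\tfrac{\eta^2}2\langle AD_t,Z_t\rangle+\beta\eta^2+H\eta^{p+1}.$$
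Because $A$ is symmetric,
$$2\langle AD_t,Z_t\rangle=\langle AD_t,D_t\rangle+\langle AZ_t,Z_t\rangle-\langle AZ_{t-1},Z_{t-1}\rangle .$$
The terms containing $A$ therefore sum to at most $\eta\lambda(\|[Z]_t\|_\pi+1)$. By (1), for every $t\le T$,
$$f(X_t)-f(X)+\eta\|M_t\|_\star\le(\kappa+1)\eta\lambda+r(\nu+\beta\eta+H\eta^p).$$

Let $\hat g_t=\frac12\sum_\pm\nabla f(W_t^\pm)$ and $\hat M_t=\sum_{s\le t}\hat g_s$. When we sum (6), the terms $AD_s$ telescope, so $\|\hat M_t-M_t\|_\star\le2\lambda+T\beta\eta$. Also $(\kappa+3)\eta\lambda\le\kappa\delta r^2/T^2\le\zeta r/4$. With Step 1, this gives
$$f(X_t)-f(X)+\eta\|\hat M_t\|_\star\le\zeta r\qquad(t\le T). \tag{7}$$

**Step 3: failure.** If the sweep fails, $f$ exceeds $f(X)-\theta r$ at every $X_t$ and $W_t^\pm$. By (7),
$$\|\hat M_t\|_\star\le(\theta+\zeta)T,\qquad f(X_t)\le f(X)+\zeta r\qquad(t\le T).$$
The bound on $\|\nabla f(X)\|_\star$ follows from the case $t=T$ and smoothness.

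Fix $t$, and let $\ell(s)=f(X_{t-1}+s\eta Z_t)$. For a cubic, the two-node average of $\ell+s\ell'=(s\ell)'$ equals $\ell(1)$. For our $\ell$, the error is at most $H\eta^{p+1}\le\zeta r$. Therefore
$$\begin{aligned}\tfrac12\sum_\pm\big[f(W_t^\pm)+\langle\nabla f(W_t^\pm),X_{t-1}-W_t^\pm\rangle\big]&=\tfrac12\sum_\pm\big[\ell(s_\pm)-s_\pm\ell'(s_\pm)\big]\\&\ge\ell(s_+)+\ell(s_-)-\ell(1)-\zeta r\\&\ge f(X)-2(\theta+\zeta)r .\end{aligned}$$
Summation by parts also gives
$$\begin{aligned}\frac1T\sum_t\langle\hat g_t,Y-X_{t-1}\rangle&=\frac1T\langle\hat M_T,Y-X\rangle-\frac\eta T\sum_t\langle\hat M_T-\hat M_t,Z_t\rangle\\&\ge-(\theta+\zeta)(\|Y-X\|+2r).\end{aligned}$$
Average the first inequality over $t$ and add the second. This proves (5) for the average over the $2T$ points, and hence for the maximum. ∎

**Proof of Theorem 2.** At every level, $\theta_j+\zeta_j\le\epsilon/2$ and $Hr_j^p\le10^{-8}4^{-j}\epsilon\le\zeta_j/64$. Thus Lemma 5 applies. If the algorithm stops, then $\|\nabla f(X)\|_\star\le\epsilon/2+Lr_J\le\epsilon$.

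We show that every other phase decreases $f$ by at least $\epsilon r_0/4$. This is immediate after a success at level $0$.

Suppose instead that $N_j=80j^2$ sweeps succeed at some level $j\ge1$. They start at the point $X'$ where level $j-1$ failed, and end at a point $X$ with
$$\|X-X'\|\le N_jr_j,\qquad f(X)\le f(X')-N_j\theta_jr_j .$$
Apply (5) at level $j-1$, using $\theta_j=\theta_{j-1}+2\zeta_{j-1}$ and $r_{j-1}=2r_j$. The chosen $W$ satisfies
$$f(W)+\langle\nabla f(W),X-W\rangle-f(X)\ge\zeta_{j-1}N_jr_j-4\epsilon r_j=\epsilon r_j .$$
For $S=\sqrt{1+2^j}$, we have $(S^2-1)\epsilon r_j=\epsilon r_0$ and
$$S\|X-W\|\le82j^2\,2^{-j}\sqrt{1+2^j}\;r_0\le410\,r_0 .$$
By Lemma 4, the extrapolation decreases $f$ by at least
$$\epsilon r_0\big(1-\tfrac13\,410^{p+1}10^{-4p}\big)\ge\epsilon r_0/2 .$$
No earlier move in the phase increases $f$.

There are therefore at most $1+4\Delta/(\epsilon r_0)=O(1+\gamma\Delta/\epsilon^2)$ phases. The number of rounds in one phase is
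$$O\Big(\sum_{j=0}^J(j+1)^2\Big(1+(j+1)2^{-j/2}\sqrt{\kappa\delta/\gamma}\Big)\Big)=O\big((J+1)^3+\sqrt{\kappa\delta/\gamma}\big).$$
Since $J+1=O(\log(2+L/\gamma))$, this proves (2). Lemma 3 supplies the rule. ∎

## D Proof of Theorem 4

### D.1 Useful Lemmas

**Lemma 6.** *If $I=S_1\preceq S_2\preceq\dots\preceq S_{m+1}\preceq\Lambda I$ and $S_{t+1}\preceq2S_t$ for all $t$, then*
$$\sum_{t\le m}S_t^{-1/2}(S_{t+1}-S_t)S_t^{-1/2}\preceq\frac2{\pi^2}(4+\log\Lambda)^2I .$$

*Proof.* Put $E_t=S_{t+1}-S_t$, and let $R_t=(S_t+\mu I)^{-1}$ for $\mu>0$. The matrix $Y=R_t^{1/2}E_tR_t^{1/2}$ lies between $0$ and $I$, so $I-(I+Y)^{-1}\succeq Y/2$. Equivalently, $R_tE_tR_t\preceq2(R_t-R_{t+1})$. Hence
$$\sum_tR_tE_tR_t\preceq\frac{2\Lambda}{(1+\mu)(\Lambda+\mu)}I .$$
Now use $S_t^{-1/2}=\frac1\pi\int_0^\infty R_t\,\mu^{-1/2}d\mu$ and Minkowski's inequality. For a unit vector $x$,
$$\Big(\sum_t\|E_t^{1/2}S_t^{-1/2}x\|_2^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac{\Lambda}{\mu(1+\mu)(\Lambda+\mu)}}\,d\mu .$$
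The integrals over $(0,1)$, $(1,\Lambda)$ and $(\Lambda,\infty)$ are at most $2$, $\log\Lambda$ and $2$. ∎

**Lemma 7.** *If $\sum_tD_tD_t^\top\preceq wI$ and $\sum_tD_t^\top D_t\preceq wI$, then $\|\sum_tD_t\otimes D_t\|_\pi\le4w$ for the spectral norm.*

*Proof.* We use the noncommutative Grothendieck inequality of Pisier and Haagerup (Haagerup, 1985, Theorem 1.1). For every bounded bilinear form $\mathcal A$ on a pair of C\*-algebras, there are states $\varphi_1,\varphi_2,\psi_1,\psi_2$ such that
$$|\mathcal A(X,Y)|\le\|\mathcal A\|\big(\varphi_1(X^*X)+\varphi_2(XX^*)\big)^{1/2}\big(\psi_1(Y^*Y)+\psi_2(YY^*)\big)^{1/2}.$$
Let $\|A\|\le1$. Extend $\langle AX,Y\rangle$ to square matrices by reading their $d_1\times d_2$ corner, and then extend it complex-bilinearly. Entrywise real and imaginary parts do not increase the spectral norm. So the real part of the extension is at most $2$ on contractions, and rotating the phase of $X$ gives $\|\mathcal A\|\le2$. Summing the inequality over $t$ and applying Cauchy–Schwarz gives $\sum_t\langle AD_t,D_t\rangle\le4w$. ∎

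**Remark 3.** For $q\ge2$, the noncommutative Burkholder–Gundy inequality (Pisier and Xu, 1997; Junge and Xu, 2005) states that
$$\mathbb E\operatorname{tr}\Big(\sum_tD_tD_t^\top\Big)^{q/2}\le(Cq)^q\,\mathbb E\operatorname{tr}(Z_TZ_T^\top)^{q/2}$$
for matrix martingales, and likewise for the transposes. Taking $q=2+\log d$ and applying Lemma 7 gives $\Gamma=O(\log^2d)$. The proof below does not use this remark.

### D.2 Main Proof

**Step 1: the inexact LMO.** The iteration applies $\varphi(x)=(15x-10x^3+3x^5)/8$ to the singular values. On $[0,1]$,
$$0\le1-\varphi(x)=(1-x)^3\big(1+\tfrac98x+\tfrac38x^2\big)\le(1-x)^{3/2}.$$
The last inequality follows from the power series of $(1-x)^{-3/2}$; the same bound is used by Takezawa et al. (2025). In particular, $\mathrm{NS}(M)\in\mathcal B$. If $\sigma_i$ are the singular values of $M$, then after $k$ iterations
$$\langle M,\mathrm{NS}(M)\rangle+\|M\|_\star\le\sum_i\sigma_i\,e^{-1.5^k\sigma_i/\|M\|_F}\le d\,\|M\|_F\,1.5^{-k}.$$
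Our choice of $k$ makes this at most $\nu/2$.

**Step 2: the local steps.** When line 2 stops, Step 1 gives
$$\langle\Psi(Z_t),Z_t-V\rangle\le\nu\qquad\text{for all }V\in\mathcal B. \tag{8}$$
Write $\|X\|_{P,Q}^2=\operatorname{tr}(X^\top PX)+\operatorname{tr}(XQX^\top)$. The map $\Psi$ is the gradient of
$$\psi(Z)=\sum_\pm\frac{f_1(X_{t-1}+s_\pm\eta Z)}{2s_\pm\eta}+\langle C_t,Z\rangle+\tfrac12\|Z-Z_{t-1}\|_{P,Q}^2 .$$
Since $\operatorname{tr}P+\operatorname{tr}Q<3\tau$, the function $\psi$ is $L'$-smooth with $L'=L\eta+3\tau$.

On $\mathcal B$, $\psi$ is within $2L'$ of its linearization at $Z_{t-1}$. So the point chosen in line 1 has value at most $\min_{\mathcal B}\psi+4L'+\nu/2$. Each update in line 2 decreases $\psi$ by at least $\alpha\nu/2-2L'\alpha^2\ge\alpha\nu/4$. The loop therefore stops after $O((1+L'/\nu)^2)$ steps. Since $r_j/\zeta_j=O(1/\gamma)$ at every level, $L'/\nu=O((L+\omega\delta)/\gamma)$.

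**Step 3: regret.** Let $P^+,Q^+$ be the matrices after line 3, and let $\xi_t$ be the increase of $\operatorname{tr}P+\operatorname{tr}Q$ in that line. Concavity of $S\mapsto\operatorname{tr}S^{1/2}$ gives $\xi_t\le\frac18\|D_t\|_{P,Q}^2$. The square root is operator monotone, so $P^+\succeq P$ and $Q^+\succeq Q$. Thus, for $V\in\mathcal B$,
$$\|V-Z_t\|^2_{P^+,Q^+}\le\|V-Z_t\|^2_{P,Q}+4\xi_t .$$
By (8) and the three-point identity,
$$\begin{aligned}\langle g_t(Z_t),Z_t-V\rangle&\le\nu+\tfrac12\|V-Z_{t-1}\|_{P,Q}^2-\tfrac12\|V-Z_t\|_{P,Q}^2-\tfrac12\|D_t\|_{P,Q}^2\\&\le\nu+\tfrac12\|V-Z_{t-1}\|_{P,Q}^2-\tfrac12\|V-Z_t\|_{P^+,Q^+}^2-2\xi_t .\end{aligned}$$
The resets divide steps $1,\dots,t$ into $m$ intervals. In each interval, the squared distances telescope to at most $2\tau$. In each of the first $m-1$ intervals, $\sum_s\xi_s\ge2\tau$. Taking $V=\mathrm{lmo}(M_t)$ gives
$$\sum_{s\le t}\langle g_s(Z_s),Z_s\rangle+\|M_t\|_\star\le t\nu+4\tau-2\tau m. \tag{9}$$

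**Step 4: quadratic variation.** Within one interval, apply Lemma 6 to the successive matrices $S=(d/\tau)^2P^2$, including the one produced by the last update before a reset. They start at $I$, and since $\|D_s\|\le2$, each is at most twice the previous one. They are bounded by $18d^2I$.

The summands in Lemma 6 equal $\frac14D_sD_s^\top$. Hence, over the interval,
$$\sum_sD_sD_s^\top\preceq\frac8{\pi^2}\big(4+\log(18d^2)\big)^2I\preceq\omega I .$$
The same argument for $Q$ gives $\sum_sD_s^\top D_s\preceq\omega I$.

Lemma 7 and the triangle inequality now give $\lambda\|[Z]_t\|_\pi\le4\omega\lambda m=2\tau m$. Adding this to (9) proves (1) with $\kappa\lambda=4\tau$, that is, $\kappa=8\omega$. The round bounds follow from (2). ∎
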